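\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Growth in Time of the Particle Filter Error\\ under Weight Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how large the mean square error of the standard particle filter can be after $t$ steps when only a moment of the weights is bounded. The weights in question are the densities of the smoothing marginals with respect to the distributions from which the particles are proposed. No mixing and no point-wise bounds are assumed. If the second moments are at most $\rho$, then the error with $N$ particles is at most a universal constant times $\rho\,(t/\log t)^{3/2}/N$. This order is attained, logarithm included, although the asymptotic variance is at most linear in $t$. We give matching upper and lower bounds for moments of every order $m>1$. They show that a number of particles linear in $t$ suffices exactly when $m\ge(3+\sqrt5)/2$. We also find the worst-case $L^4$ error under third moments, and deduce almost sure convergence over growing horizons.
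\end{abstract}

\section{Introduction}
A particle filter propagates $N$ weighted random samples in order to approximate the conditional distribution $\pi_{t|t}$ of a hidden state $x_t$ given measurements $y_{1:t}$. The states and measurements follow a state space model
\begin{equation}\label{eq:model}
x_0\sim f_0(x_0),\qquad x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g_t(y_t\mid x_t),
\end{equation}
where the variables take values in Euclidean spaces and the densities are taken with respect to fixed reference measures.

The basic guarantee for the particle approximation $\pi^N_{t|t}$ is a bound of the form
\begin{equation}\label{eq:classical}
\E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^2\Big]\le c_t\,\frac{\|\phi\|^2}{N},
\end{equation}
where $(\pi,\phi)=\int\phi\,\mathrm d\pi$ and $\|\phi\|=\sup|\phi|$. For bounded importance weights this is classical (see, e.g., \cite{CD,DM}). Mbalawata and S\"arkk\"a \cite{MS} proved it for unbounded weights, assuming that $g_t$ and the conditional second moment of the weights are bounded. Under fourth moments they also obtained $L^4$ and almost sure convergence. Their induction multiplies $c_t$ by at least four at each step, whatever the model.

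For a single importance sampling step, the role of weight moments is well understood. Agapiou et al.\ \cite{APSS} proved \eqref{eq:classical} with the constant $4\rho$, where $\rho$ is the second moment of the normalized weight. Deligiannidis et al.\ \cite{DJKW} treat other moments and leave the sequential case open. For many steps, the central limit theorem \cite{Chopin,DMo} expresses the asymptotic variance as a sum of $t+1$ second moments, which suggests that $c_t$ should be linear in $t$. Finite sample bounds that are linear in time, or better, are known under mixing or supremum conditions \cite{DG,CDG,ALV}, operator norm bounds on the semigroup \cite{Schweizer}, drift conditions \cite{Whiteley,DGJ}, and confinement by the likelihood \cite{DGe}. All of these assume more than moments. Closest to our setting, Golowich et al.\ \cite{Gol} bound the total variation bias by a quantity of order $t/\sqrt N$, which calls for $N$ of order $t^2$. They assume chi-square bounds for the final target only, together with a point-wise bound on a one-step density ratio (which they also relax), so their hypotheses differ from ours.

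In this paper, we find the exact order of the worst-case error when the moments of order $m$ of the look-ahead weights, defined in \eqref{eq:W}, are at most $\rho$. For $m=2$ the best constant in \eqref{eq:classical} is
\[
c_t\asymp\rho\,(t/\log t)^{3/2},
\]
so the linear growth suggested by the central limit theorem is false. For general $m>1$, the number of particles needed is of order
\[
\max\Big\{t,\ (t/\log t)^{\frac1m+\frac1{m-1}}\Big\}.
\]
Our starting point is a path-wise form of the known second moment expansion for unnormalized particle measures \cite{CDG,ALV}. We truncate it under the target law, in the spirit of \cite{LPP,ChD}. The new ingredients are a sharp estimate of the resulting recursion (Lemmas~\ref{lem:path} and~\ref{lem:delta}) and a family of models that attains it (Section~\ref{sec:cascade}).

\section{Particle Filtering}
We fix the measurements and assume that $0<p(y_{1:s})<\infty$ for all $s$. Let $q_r(x_r\mid x_{r-1})$ be an importance density, which may depend on the measurements and is positive wherever $g_rf_r$ is. The unnormalized weight is
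\[
w_r(x_{r-1},x_r)=\frac{g_r(y_r\mid x_r)\,f_r(x_r\mid x_{r-1})}{q_r(x_r\mid x_{r-1})},
\]
and we put $q_0=f_0$ and $w_0=1$. The filter is stated in Algorithm~\ref{alg}. The case $q_r=f_r$ is the bootstrap filter.

\begin{algorithm}[ht]
\caption{Standard particle filter}\label{alg}
\begin{itemize}
\item At time $0$, draw $x_0^{(i)}=\tilde x_0^{(i)}$, $i=1,\dots,N$, independently from $f_0$, and set $\tilde w_0^{(i)}=1/N$.
\item At each time $r\ge1$:
\begin{itemize}
\item Draw $\tilde x_r^{(i)}\sim q_r(\cdot\mid x_{r-1}^{(i)})$ independently, and set $w_r^{(i)}=w_r(x_{r-1}^{(i)},\tilde x_r^{(i)})$.
\item Set $\tilde w_r^{(i)}=w_r^{(i)}/\sum_jw_r^{(j)}$, or $\tilde w_r^{(i)}=1/N$ if all weights vanish. Let $\tilde\pi^N_{r|r}=\sum_i\tilde w_r^{(i)}\delta_{\tilde x_r^{(i)}}$.
\item Resample $N$ particles $x_r^{(i)}$ from among the $\tilde x_r^{(j)}$. Let $\pi^N_{r|r}=N^{-1}\sum_i\delta_{x_r^{(i)}}$.
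\end{itemize}
\end{itemize}
\end{algorithm}

Let $\F_r$ be the $\sigma$-field generated by the algorithm up to, but excluding, the resampling at time $r$, with $\F_{-1}$ trivial. For a function $F$ of the path $x_{0:s}$, define
\[
Q_sF(x_{0:s-1})=\int w_s(x_{s-1},x_s)F(x_{0:s})\,q_s(\mathrm dx_s\mid x_{s-1}),\qquad Q_{r,s}=Q_{r+1}\cdots Q_s,
\]
with $Q_{s,s}$ the identity. Let $\gamma_{-1}=\gamma^N_{-1}$ be the unit mass on the empty path, and set
\[
\gamma_s=\gamma_{s-1}Q_s,\qquad
\gamma_s^N=\frac{Z_{s-1}}N\sum_{i=1}^Nw_s^{(i)}\delta_{\tilde x^{(i)}_{0:s}},\qquad Z_s=(\gamma^N_s,1),
\]
where $\tilde x^{(i)}_{0:s}$ is the ancestral path of $\tilde x_s^{(i)}$. Then $(\gamma_s,1)=p(y_{1:s})$, and $\gamma_s/(\gamma_s,1)$ is the law of $x_{0:s}$ given $y_{1:s}$. The last marginal of $\gamma_s^N$ is $Z_s\tilde\pi^N_{s|s}$.

An exact filter would propose the pair $(x_{r-1},x_r)$ from $\eta_r=\pi_{r-1|r-1}\otimes q_r$, where $\eta_0=\pi_{0|0}$. For $r\le s$, we define the \emph{look-ahead weight} $W_{r,s}$ by
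\begin{equation}\label{eq:W}
h_{r,s}=w_r\,Q_{r,s}1=w_r\,p(y_{r+1:s}\mid x_r),\qquad W_{r,s}=\frac{(\gamma_{r-1},1)}{(\gamma_s,1)}\,h_{r,s}.
\end{equation}
It is the density, with respect to $\eta_r$, of the law of $(x_{r-1},x_r)$ given $y_{1:s}$. In particular, $W_{r,r}$ is the usual importance weight scaled to have mean one.

Multiplying each $w_r$ by a positive constant changes neither the filter nor $W_{r,s}$. We call the weights \emph{scaled} if these constants are chosen so that $(\gamma_s,1)=1$ for all $s$. In that case $h_{r,s}=W_{r,s}$.

\section{Worst-Case Mean Square Error}\label{sec:mse}
This section contains the main theorem. It rests on two assumptions.

\begin{ass}\label{ass:res}
The number $O_i$ of copies of $\tilde x_r^{(i)}$ made by the resampling step satisfies, for all $i$ and $j$,
\[
\E[O_i\mid\F_r]=N\tilde w_r^{(i)},\qquad
\E[O_iO_j-\one_{\{i=j\}}O_i\mid\F_r]\le N^2\,\tilde w_r^{(i)}\tilde w_r^{(j)}.
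\]
\end{ass}

\begin{ass}\label{ass:mom}
For given $m>1$ and $\rho<\infty$, we have $(\eta_r,W_{r,s}^m)\le\rho$ for all $0\le r\le s\le t$.
\end{ass}

Assumption~\ref{ass:res} covers multinomial, residual and stratified resampling. Indeed, in these schemes the $l$th new particle independently picks ancestor $i$ with some probability $p_{li}$, where $\sum_lp_{li}=N\tilde w_r^{(i)}$, and the second expectation equals $\sum_{l\ne l'}p_{li}p_{l'j}$. The assumption also holds at time $0$, where $O_i=1$. It is more restrictive than the resampling condition of \cite{MS}, which permits bias.

The model assumptions of \cite{MS} imply Assumption~\ref{ass:mom} with $m=2$ and a finite $\rho$, possibly depending on $t$, because $g_r\le c_g$ gives $h_{r,s}\le c_g^{s-r}w_r$. Section~\ref{sec:gauss} gives a model for which those assumptions fail while one value of $\rho$ works for all $t$.

From now on, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. We write
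\[
k=m-1,\qquad a=2-\frac1m,\qquad n=\frac{N}{\rho^{1/k}},\qquad \tau=t+1,\qquad m_*=\frac{3+\sqrt5}2 .
\]

\begin{thm}\label{thm:main}
Let $m>1$, $t\ge2$ and $N\ge1$, and fix any resampling scheme satisfying Assumption~\ref{ass:res}. Put
\[
\mathcal E=\min\left\{1,\ \frac tn+\frac{(t/\log t)^{2-1/m}}{n^{m-1}}\right\}.
\]
\begin{enumerate}
\item[(i)] For every model and importance distribution satisfying Assumption~\ref{ass:mom}, and every bounded Borel function $\phi$,
\[
\E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^2\Big]\le C\,\mathcal E\,\|\phi\|^2 .
\]
\item[(ii)] For every $\rho\ge2$, there are a model with finitely many states and an indicator function $\phi$ such that the bootstrap filter satisfies Assumption~\ref{ass:mom} and
\[
\E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^2\Big]\ge c\,\mathcal E .
\]
\end{enumerate}
\end{thm}

\begin{rmk}
For $m=2$, the smallest $c_t$ for which \eqref{eq:classical} holds for all $N$ and all models in the class is therefore of order $\rho\,(t/\log t)^{3/2}$. For fixed $m>1$ and $\rho\ge2$, the worst-case error with $N_t$ particles tends to zero as $t\to\infty$ if and only if
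\[
N_t/t\to\infty\quad\text{and}\quad N_t/(t/\log t)^{\frac1m+\frac1{m-1}}\to\infty .
\]
The exponent is at most one exactly when $m^2-3m+1\ge0$, that is, when $m\ge m_*$.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Along a path $x_{0:t}$, define
\begin{equation}\label{eq:z}
z_{-1}=1,\qquad z_s=(\gamma_s,1)+\frac1N\sum_{r=0}^sz_{r-1}\,h_{r,s}(x_{r-1},x_r).
\end{equation}
Lemmas~\ref{lem:var} and~\ref{lem:trunc} show that, with scaled weights, the error is at most $(64\Delta+4/N)\|\phi\|^2$, where
\[
\Delta=\big(\gamma_t,\min\{1,z_t-1\}\big).
\]
Lemmas~\ref{lem:path} and~\ref{lem:delta} show that $\Delta\le C\mathcal E$. Since $\rho\ge1$, we also have $1/N\le\mathcal E$, and (i) follows. Part (ii) is proved by the examples of Section~\ref{sec:ex}.
\end{proof}

\begin{lem}\label{lem:var}
Let Assumption~\ref{ass:res} hold, with weights that need not be scaled. For $F\ge0$ we have
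\[
\E[(\gamma^N_s,F)\mid\F_{s-1}]=(\gamma^N_{s-1},Q_sF),\qquad \E[(\gamma^N_s,F)]=(\gamma_s,F).
\]
If $0\le F\le1$, then $\Var[(\gamma^N_t,F)]\le\big(\gamma_t,F\,[z_t-(\gamma_t,1)]\big)$.
\end{lem}

\begin{proof}
The two identities follow from the first part of Assumption~\ref{ass:res}. Let $F,F'\ge0$, and expand $(\gamma_s^N,F)(\gamma_s^N,F')$ as a double sum over particles. Given $\F_{s-1}$ and the resampling at time $s-1$, the terms with two different particles have expectation
\[
\frac{Z_{s-1}^2}{N^2}\sum_{i,j}\big(O_iO_j-\one_{\{i=j\}}O_i\big)\,Q_sF(\tilde x^{(i)}_{0:s-1})\,Q_sF'(\tilde x^{(j)}_{0:s-1}).
\]
The diagonal terms have expectation $Z_{s-1}^2N^{-2}\sum_iO_i\,Q_s(w_sFF')(\tilde x^{(i)}_{0:s-1})$. Hence
\begin{equation}\label{eq:onestep}
\E[(\gamma_s^N,F)(\gamma_s^N,F')\mid\F_{s-1}]\le(\gamma^N_{s-1},Q_sF)(\gamma^N_{s-1},Q_sF')+\frac{Z_{s-1}}N\big(\gamma^N_{s-1},Q_s(w_sFF')\big).
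\end{equation}
This also holds for $s=0$, by independence. We prove by induction on $s$ that
\begin{equation}\label{eq:two}
\E[(\gamma_s^N,F)(\gamma_s^N,F')]\le(\gamma_s,F)(\gamma_s,F')+\frac1N\sum_{r=0}^s\big(\gamma_s,F\,z_{r-1}\,w_r\,Q_{r,s}F'\big).
\end{equation}
Iterating \eqref{eq:onestep} bounds the left side by
\[
(\gamma_s,F)(\gamma_s,F')+\frac1N\sum_{r=0}^s\E[Z_{r-1}(\gamma^N_{r-1},H_r)],\qquad H_r=Q_r\big(w_r\,(Q_{r,s}F)\,(Q_{r,s}F')\big).
\]
Inequality \eqref{eq:two} at time $r-1<s$, applied to the pair $(H_r,1)$, gives
\[
\E[Z_{r-1}(\gamma^N_{r-1},H_r)]\le(\gamma_{r-1},z_{r-1}H_r)=\big(\gamma_s,F\,z_{r-1}\,w_r\,Q_{r,s}F'\big).
\]
For $r=0$ this is an identity, so the induction starts. This proves \eqref{eq:two}. The variance bound follows by taking $F'=F$ and using $w_rQ_{r,t}F\le h_{r,t}$.
\end{proof}

Assumption~\ref{ass:mom} does not control the mean of $z_t$, which contains products of many weights. We therefore discard the paths on which $z_t$ is large.

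\begin{lem}\label{lem:trunc}
Let Assumption~\ref{ass:res} hold and let the weights be scaled. Then
\[
\E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^2\Big]\le(64\Delta+4/N)\,\|\phi\|^2 .
\]
\end{lem}

\begin{proof}
Let $0\le\psi\le1$ be a function of $x_t$, and let $G=\{z_t\le2\}$. Write
\[
e_\psi=(\gamma_t^N-\gamma_t,\psi)=e'+e'',\qquad e'=(\gamma_t^N-\gamma_t,\psi\one_G).
\]
By Lemma~\ref{lem:var}, $\E[(e')^2]\le(\gamma_t,\one_G(z_t-1))$ and $\E|e''|\le2\gamma_t(G^c)$. Since $\min\{1,e_\psi^2\}\le2(e')^2+2|e''|$, we get $\E[\min\{1,e_\psi^2\}]\le4\Delta$. Next,
\begin{equation}\label{eq:ratio}
(\tilde\pi^N_{t|t},\psi)-(\pi_{t|t},\psi)=e_\psi-(\tilde\pi^N_{t|t},\psi)\,e_1,
\end{equation}
also when $Z_t=0$. The left side is at most one in absolute value, so its square is at most $2\min\{1,e_\psi^2\}+2\min\{1,e_1^2\}$. Its second moment is thus at most $16\Delta$. By Assumption~\ref{ass:res}, the last resampling adds an error with conditional mean zero and variance at most $1/N$. It remains to take $\psi=(1+\phi/\|\phi\|)/2$.
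\end{proof}

The next lemma is deterministic. Let $k'=k/(k-1)$ if $k>1$, and $k'=\infty$ if $k\le1$. Write $\|v\|_k=(\sum_r|v_r|^k)^{1/k}$ for a finite sequence $v$. H\"older's inequality $\sum_r|u_rv_r|\le\|u\|_{k'}\|v\|_k$ then holds in both cases. For a damping parameter $J\ge1$, define the path functions
\[
\alpha_r=\frac1N\Big(\sum_{s=r}^te^{-mJ(s-r+1)/\tau}\,W_{r,s}^m\Big)^{1/m},\qquad
S_J=\sum_{r=0}^t\alpha_r^k,\qquad
Y=\frac{\tau^{1/k'}}N\Big(\sum_{r=0}^tW_{r,t}^k\Big)^{1/k}.
\]

\begin{lem}\label{lem:path}
Let $1<m\le m_*$ and let the weights be scaled. There is a constant $C_0$, depending only on $m$, such that for every $J\ge1$ and every path,
\[
S_J\le J\quad\Longrightarrow\quad z_t-1\le e^{C_0J}\,Y .
\]
\end{lem}

\begin{proof}
Put $v_s=e^{-J(s+1)/\tau}(z_s-1)\ge0$ and $u_r=1+v_{r-1}$, so that $e^{-Jr/\tau}z_{r-1}\le u_r$. All these numbers are finite when $S_J$ is. By \eqref{eq:z},
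\[
v_s\le\frac1N\sum_{r=0}^su_r\,e^{-J(s-r+1)/\tau}\,W_{r,s}.
\]
Minkowski's inequality gives $\|v_{0:s}\|_m\le\sum_{r\le s}u_r\alpha_r$. The condition $m\le m_*$ is equivalent to $m\le k'$, so $\|\cdot\|_{k'}\le\|\cdot\|_m$. Therefore the nondecreasing sequence
\[
R_s=\tau^{1/k'}+\sum_{r=0}^su_r\alpha_r,\qquad -1\le s\le t,
\]
satisfies $\|u_{0:s}\|_{k'}\le R_{s-1}$ for $0\le s\le t$. By H\"older's inequality,
\begin{equation}\label{eq:block}
R_j-R_{i-1}\le R_{j-1}\,\|\alpha_{i:j}\|_k,\qquad 0\le i\le j\le t.
\end{equation}

Split $\{0,\dots,t\}$ into consecutive blocks. A block starting at $i$ ends at the first $j$ with $\|\alpha_{i:j}\|_k>1/2$, or at $t$ if there is no such $j$. There are at most $1+2^kS_J$ blocks. For each block, \eqref{eq:block} applied to $i,\dots,j-1$ gives $R_{j-1}\le2R_{i-1}$. Applied to the single index $j$, it gives $R_j\le(1+\alpha_j)R_{j-1}$. Since $2(1+x)\le Ce^{x^k}$ for $x\ge0$, multiplying over the blocks yields
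\[
R_t\le\tau^{1/k'}\,C^{1+2^kJ}e^{J}.
\]
Finally, $z_{r-1}\le e^Ju_r$, so \eqref{eq:z} and H\"older's inequality give $z_t-1\le e^JR_t\,\tau^{-1/k'}Y$.
\end{proof}

\begin{lem}\label{lem:delta}
Let Assumption~\ref{ass:mom} hold and let the weights be scaled. Then $\Delta\le C\mathcal E$.
\end{lem}

\begin{proof}
Clearly $\Delta\le1$. Suppose first that $m\le m_*$. Under $\gamma_t$, the pair $(x_{r-1},x_r)$ has law $W_{r,t}\,\eta_r$. Hence $(\gamma_t,W_{r,t}^k)\le\rho$. By H\"older's inequality and $\sum_{j\ge1}e^{-mJj/\tau}\le\tau/J$,
\[
(\gamma_t,\alpha_r^k)\le(\eta_r,W_{r,t}^m)^{1/m}\,(\eta_r,\alpha_r^m)^{k/m}\le n^{-k}(\tau/J)^{k/m}.
\]
We sum over $r$ and use Markov's inequality. As $a=1+k/m$, we obtain
\begin{equation}\label{eq:tails}
(\gamma_t,Y^k)\le\tau^{\max\{1,k\}}n^{-k},\qquad\gamma_t(S_J>J)\le(\tau/J)^a\,n^{-k}\quad\text{for all }J\ge1.
\end{equation}
Below we take $J=\max\{1,\epsilon\log\tau\}$ with a small $\epsilon=\epsilon(m)>0$. Then $e^{C_0J}\le C\tau^{C_0\epsilon}$ and $(\tau/J)^a\le C(t/\log t)^a$.

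\emph{Case $m\le2$.} Here $\min\{1,x\}\le x^k$, so Lemma~\ref{lem:path} and \eqref{eq:tails} give
\[
\Delta\le e^{kC_0J}\,\tau\,n^{-k}+(\tau/J)^a\,n^{-k}.
\]
Since $a>1$, both terms are at most $C(t/\log t)^an^{-k}$ when $\epsilon$ is small.

\emph{Case $2<m<m_*$.} We apply Lemma~\ref{lem:path} with damping $1$ on $\{S_1\le1\}$, and with damping $J$ on $\{S_1>1,\,S_J\le J\}$. By H\"older's inequality and \eqref{eq:tails},
\begin{align*}
\Delta&\le e^{C_0}(\gamma_t,Y)+e^{C_0J}\big(\gamma_t,Y\one_{\{S_1>1\}}\big)+\gamma_t(S_J>J)\\
&\le e^{C_0}\frac\tau n+e^{C_0J}\,\frac\tau n\,\big(\tau^an^{-k}\big)^{1/k'}+(\tau/J)^a\,n^{-k}.
\end{align*}
The middle term equals $e^{C_0J}\tau^{a+1-a/k}n^{-k}$. Since $m<m_*$ means $a>k$, it is at most $C(t/\log t)^an^{-k}$ when $\epsilon$ is small.

\emph{Case $m\ge m_*$.} If $m=m_*$, then $a=k>1$, and damping $1$ gives $\Delta\le e^{C_0}\tau/n+(\tau/n)^k$. Together with $\Delta\le1$, this yields $\Delta\le Ct/n$. If $m>m_*$, Jensen's inequality under the probability measure $W_{r,s}\,\eta_r$ gives $(\eta_r,W_{r,s}^{m_*})\le\rho^{(m_*-1)/k}$. So Assumption~\ref{ass:mom} holds for $m_*$ with the same value of $n$, and again $\Delta\le Ct/n$.
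\end{proof}

\section{The $L^4$ Error and Empirical Measure Convergence}
The $L^4$ theorem of \cite{MS} uses conditional fourth moments, and its constant is exponential in $t$. Here we find the optimal constant under third moments of the look-ahead weights.

\subsection{The $L^4$ Error}
We need a stronger resampling condition, which multinomial, residual and stratified resampling still satisfy.

\begin{ass}\label{ass:ind}
Given $\F_r$, the $N$ ancestors are chosen independently, and $\E[O_i\mid\F_r]=N\tilde w_r^{(i)}$.
\end{ass}

\begin{thm}\label{thm:l4}
Let $t\ge2$. Suppose that Assumption~\ref{ass:ind} holds, and that Assumption~\ref{ass:mom} holds with $m=3$. Then, for every bounded Borel function $\phi$,
\[
\E\Big[\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^4\Big]\le C\min\Big\{1,\frac{\rho\,t^2}{N^2}\Big\}\|\phi\|^4 .
\]
For all $t$, $N$ and $\rho\ge2$, this bound is attained up to a universal factor.
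\end{thm}

\begin{proof}
The last claim follows from Theorem~\ref{thm:main}(ii) and Jensen's inequality.

For the upper bound we use Burkholder's inequality \cite[Theorem~21.1]{Burk}. Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le16\Phi(x)$. Consider a sequence of martingale differences. Let $M^*$ be the largest absolute partial sum, $D^*$ the largest absolute difference, and $V^2$ the sum of the conditional variances. Then
\begin{equation}\label{eq:burk}
\E[\Phi(M^*)]\le C\E[\Phi(V)]+C\E[\Phi(D^*)].
\end{equation}
We take $\Phi(x)=\min\{x^3,x^4\}$.

Scale the weights, and let $\sigma$ be the first $r\le t$ with $\sum_{j=0}^rZ_j^2>8\tau$, or $\sigma=\infty$ if there is none. Fix $s\le t$ and a function $0\le\psi\le1$ of $x_s$. By Lemma~\ref{lem:var}, $M_r=(\gamma_r^N,Q_{r,s}\psi)$ is a martingale with $M_{-1}=(\gamma_s,\psi)\le1$. For $r\ge0$ it is the sum of the terms
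\[
\zeta_{r,i}=Z_{r-1}\,w_r^{(i)}\,Q_{r,s}\psi(\tilde x_r^{(i)})/N,\qquad i=1,\dots,N,
\]
which are independent given $\F_{r-1}$. Put $U_r=(\gamma^N_{r-1}\otimes q_r,W_{r,s}^3)$, so that $\E[U_r]\le\rho$. Then
\[
\sum_i\E[\zeta_{r,i}\mid\F_{r-1}]=M_{r-1},\qquad\sum_i\E[\zeta_{r,i}^3\mid\F_{r-1}]\le\frac{Z_{r-1}^2U_r}{N^2}.
\]

We apply \eqref{eq:burk} to the differences $\one_{\{r\le\sigma\}}(\zeta_{r,i}-\E[\zeta_{r,i}\mid\F_{r-1}])$, $r\le s$, in lexicographic order. Let $A=9\tau N^{-2}\sum_{r\le s}U_r$, and note that $\sum_{r\le s\wedge\sigma}Z_{r-1}^2\le9\tau$. The third absolute moments of the differences sum to at most $8\E[A]$. Hence $\E[\Phi(D^*)]\le8\E[A]$ and $\E[\Phi(M^*)]<\infty$. Two applications of the Cauchy--Schwarz inequality give
\[
V^2\le\frac1N\sum_{r\le s\wedge\sigma}Z_{r-1}\sqrt{M_{r-1}U_r}\le\sqrt{(1+M^*)A}.
\]
If $M^*\le1$, then $\Phi(V)\le V^4\le2A$. If $M^*>1$, then Young's inequality gives, for any $\epsilon>0$,
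\[
\Phi(V)\le V^3\le(2M^*A)^{3/4}\le\epsilon\,\Phi(M^*)+C_\epsilon A.
\]
Taking $\epsilon$ small in \eqref{eq:burk}, we get $\E[\Phi(M^*)]\le C\E[A]$. In particular,
\begin{equation}\label{eq:stopped}
\E\big[\one_{\{s\le\sigma\}}\,\Phi\big(|(\gamma^N_s-\gamma_s,\psi)|\big)\big]\le C\rho\,\tau^2/N^2 .
\end{equation}

For $x\ge0$ we have $x^2\le4+4\Phi(|x-1|)$. So on $\{\sigma\le t\}$, the sum $\sum_{s\le\sigma}\Phi(|Z_s-1|)$ exceeds $\tau$. Markov's inequality and \eqref{eq:stopped} with $\psi=1$ give $\Prob(\sigma\le t)\le C\rho\tau^2/N^2$. Combining this with \eqref{eq:stopped} for $s=t$, we obtain $\E[\min\{1,e_\psi^4\}]\le C\rho\tau^2/N^2$. Identity \eqref{eq:ratio} transfers this bound to $\tilde\pi^N_{t|t}$. The last resampling error is an average of $N$ conditionally independent, centered, bounded variables, so its fourth moment is at most $3/N^2$. We conclude by taking $\psi=(1+\phi/\|\phi\|)/2$.
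\end{proof}

\subsection{Empirical Measure Convergence}
The explicit constant lets the horizon grow with the number of particles.

\begin{thm}
Suppose that the assumptions of Theorem~\ref{thm:l4} hold for every $t$, with $\rho=\rho_t$. Let $t_N\ge2$ satisfy $\sum_N\rho_{t_N}t_N^2/N^2<\infty$. Then, for every bounded Borel function $\phi$,
\[
(\pi^N_{t_N|t_N},\phi)-(\pi_{t_N|t_N},\phi)\to0\quad\text{almost surely}.
\]
In particular, for fixed $t$, $\pi^N_{t|t}$ converges weakly to $\pi_{t|t}$ almost surely.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:l4}, Markov's inequality and the Borel--Cantelli lemma. For the last claim, use a countable convergence-determining family of test functions.
\end{proof}

\section{Analytical Examples}\label{sec:ex}
We first check Assumption~\ref{ass:mom} in a model with unbounded weights. We then construct the models that prove Theorem~\ref{thm:main}(ii).

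\subsection{A Gaussian Model with Unbounded Weights}\label{sec:gauss}
Let $x_0$, $x_r-x_{r-1}$ and $y_r-x_r$, $r\ge1$, be independent standard Gaussian variables, and let $q_r=\mathrm N(y_r,2/5)$. Suppose that the observed data satisfy $|y_r-y_{r-1}|\le D$, where $y_0=0$. A Gaussian integral shows that $\E[w_r^2\mid x_{r-1}]$ is a constant times $\exp((x_{r-1}-y_r)^2/3)$. This is unbounded, so the theorems of \cite{MS} do not apply.

The Kalman gain is at least $1/2$, so $\pi_{r|r}$ has mean within $D$ of $y_r$. Its variance is at most one. Hence $(\eta_r,w_r^2)$ is bounded above and $p(y_r\mid y_{1:r-1})$ is bounded below, uniformly in $r$. The same recursion run backwards shows that, for $s>r$, $p(y_{r+1:s}\mid x_r)$ is proportional to a Gaussian density in $x_r$ with variance at least one and mean within $D$ of $y_{r+1}$. Its ratio to its own $\pi_{r|r}$-average is thus bounded in terms of $D$. Consequently $W_{r,s}\le C_Dw_r$, and Assumption~\ref{ass:mom} holds with $m=2$ and a value of $\rho$ that depends only on $D$.

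\subsection{Two Simple Lower Bounds}
In the rest of this section, $\rho\ge2$ and Assumption~\ref{ass:res} holds. We specify a model by a finite Markov chain, with $q_r=f_r$, and a nonnegative weight for each transition. To put it in the form \eqref{eq:model}, take the transition as the state, let $y_r$ be binary with $g_r(1\mid\cdot)$ proportional to the weight, and observe $y_r=1$ for all $r$. By Jensen's inequality, resampling cannot decrease the mean square error, so it suffices to bound the error of $\tilde\pi^N_{t|t}$ from below.

The first model is a version of the familiar genetic drift of particle systems.

\begin{lem}\label{lem:drift}
Some model satisfying Assumption~\ref{ass:mom} has mean square error at least $c\min\{1,t/n\}$ for an indicator function.
\end{lem}

\begin{proof}
Each particle has a type, uniform on $\{0,1\}$, which never changes. At each step it tosses a coin and receives weight $\ell=\min\{N,\rho^{1/k}\}$ with probability $1/\ell$, and weight zero otherwise. Then $W_{r,s}=w_r$, whose $m$th moment is at most $\ell^k\le\rho$. Let $P_r$ be the mass of type $1$ under $\tilde\pi^N_{r|r}$. The true value is $1/2$, so the mean square error is $1/4-\E[P_t(1-P_t)]$. For $N=1$ this equals $1/4$. Let $N\ge2$, so that $\ell-1\ge c\ell$.

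Resampling does not increase the mean of $P(1-P)$, where $P$ is the current frequency of type $1$. The coins then select a uniformly random subset of size $\kappa\sim\mathrm{Bin}(N,1/\ell)$, and $P$ is unchanged if $\kappa=0$. By the formula for the hypergeometric variance, this multiplies the mean of $P(1-P)$ by $1-\chi$, where
\[
\chi=\E\Big[\frac{N-\kappa}{\kappa(N-1)}\one_{\{\kappa\ge1\}}\Big]\ge\frac1N\sum_{j=1}^{N-1}\frac{N-j}{j+1}\Prob(\kappa=j)=\frac{\ell-1}N\Prob(\kappa\ge2)\ge\frac{\ell-1}{2eN}.
\]
The last step uses $\ell\le N$ and $\Prob(\mathrm{Bin}(N,1/N)=2)\ge1/(2e)$. The error is thus at least $(1-(1-\chi)^t)/4\ge c\min\{1,t/n\}$.
\end{proof}

\begin{lem}\label{lem:single}
Some model satisfying Assumption~\ref{ass:mom} has mean square error at least $c\min\{1,n^{-k}\}$ for an indicator function.
\end{lem}

\begin{proof}
Let $\mu=\frac18\min\{1,n^{-k}\}$, and start from a fixed state. At time $1$, move with probability $\mu/N$ to a new state $*$ and receive weight $N$. All other transitions stay in place with weight one. Then $W_{r,s}=1$ for $r\ne1$, and $(\eta_1,W_{1,s}^m)\le1+\mu N^k\le\rho$. The true probability of $*$ is at most $1/8$. With probability at least $1-e^{-\mu}$ some particle reaches $*$, and then the estimate at time $1$ is at least $1/2$. The later steps only resample, so they cannot decrease the mean square error.
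\end{proof}

\subsection{A Cascade of Rare Events}\label{sec:cascade}
In the next model, a rare group of particles receives a large weight for a single step. Resampling then gives it many particles, one of which may find a very unlikely transition. That particle inherits about twice the former mass of the group, and the process repeats. Each round roughly halves the probability and doubles the mass. The times of the rounds are random, so that no single $W_{r,s}$ has a large moment.

For a small constant $\epsilon=\epsilon(m)\le2^{-17}$, put
\[
T=\Big\lfloor\frac t{2\log_2t}\Big\rfloor,\qquad L=T^{1/m},\qquad\mu=\epsilon\min\{1,T^an^{-k}\}.
\]

\begin{lem}\label{lem:cascade}
If $L\ge128$ and $N\mu\ge2^{12}\tau$, then some model satisfying Assumption~\ref{ass:mom} has mean square error at least $c\mu$ for an indicator function.
\end{lem}

\begin{proof}
\emph{The model.} Let $b=2N/L$, and let $J$ be the largest integer with
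\begin{equation}\label{eq:J}
2^J\Big(\frac1L+\frac{8T}N\Big)\le\frac1{32}.
\end{equation}
The hypotheses give $J\ge1$. Also $2^J\le t/32$, so $2(J+1)T\le t$. For $1\le j\le J$, let
\[
I_j=\{2jT,\,2jT+2,\dots,\,2jT+2T-2\}.
\]
The states are a background state $\circ$, a final state $*$, a dead state $\dagger$, and the \emph{labels} $d\in I_1\cup\dots\cup I_J$. Initially $x_0=\circ$ with probability $1-\mu$, and otherwise $x_0$ is uniform on $I_1$. The states $\circ$ and $*$ are absorbing with weight one. The state $\dagger$ is absorbing, and every transition ending in it has weight zero. At time $r$, a label $d\in I_j$ behaves as follows.
\begin{itemize}
\item If $1\le r\le T$, it stays with probability $1/2$ and receives weight $2$. Otherwise it dies.
\item If $T<r<d$, it stays and receives weight $1$.
\item If $r=d$, it stays and receives weight $L$.
\item If $r=d+1$, it \emph{jumps} with probability $1/(2N)$ and receives weight $b$. Otherwise it dies. A jump leads to a uniform element of $I_{j+1}$, or to $*$ if $j=J$.
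\end{itemize}

Probability times weight equals $1$, $1$, $L$ and $1/L$ in the four cases. Hence $\gamma_r$ is the law of the chain that never dies and always jumps, multiplied by $L$ on the event $\{x_r=r\}$. It follows that
\[
1\le(\gamma_r,1)\le1+\mu,\qquad\gamma_d(x_d=d)=\mu L/T,\qquad(\gamma_t,1)=1,\qquad\pi_{t|t}(\{*\})=\mu .
\]
The same description applies to the chain started at $x_r$. It gives $h_{r,s}=1$ when $x_r=\circ$. When $x_r$ is a label or $*$, it gives, because $1+L/T\le2$,
\begin{equation}\label{eq:h}
h_{r,s}\le\begin{cases}L\,\omega_r,&x_r=s,\\2\,\omega_r,&x_r\ne s,\end{cases}
\qquad\text{where}\quad
\omega_r=\begin{cases}b,&\text{if step $r$ is a jump},\\2,&\text{otherwise}.\end{cases}
\end{equation}

\emph{The moments.} Consider the transitions that end in a label or in $*$, under the measure $\gamma_{r-1}\otimes q_r$. Those that are not jumps have mass at most $\mu$, and at most $\mu/T$ of this has $x_r=s$. The jumps have mass at most $\mu/(Tb)$, and at most a fraction $1/T$ of this has $x_r=s$. Since $L^m=T$, \eqref{eq:h} gives
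\[
(\eta_r,W_{r,s}^m)\le(1+\mu)^k\Big[1+(4^m+2^m)\mu+(2^m+1)\frac{\mu\,b^k}T\Big].
\]
Here $\mu b^k/T=2^k\mu N^kT^{-a}\le2^k\epsilon\rho$. The right side is therefore at most $(1+\epsilon)^k(1+C\epsilon\rho)$. As $\rho\ge2$, this is at most $\rho$ when $\epsilon$ is small. Thus Assumption~\ref{ass:mom} holds.

\emph{The second moment of the final mass.} Let $X=\gamma_t^N(x_t=*)$, so that $\E[X]=\mu$. Fix a path that reaches $*$ through the labels $d_1,\dots,d_J$. Let $\bar z$ be the largest value of $z_s$ with $-1\le s\le t$ and $s\notin\{d_1,\dots,d_J\}$, and put
\[
K=2+\frac{4\tau}N\,\bar z+\frac4L\sum_{j=1}^Jz_{d_j}.
\]
The jumps are the steps $r=d_j+1$, and at all other steps $z_{r-1}\le\bar z$. By \eqref{eq:h}, the term $(\gamma_s,1)$ and the terms with $x_r\ne s$ in \eqref{eq:z} add up to at most $K$. Hence $\bar z\le K$. For $s=d_j$, the remaining terms come from at most $4T$ steps that are not jumps and, if $j\ge2$, from one jump. Since $bL/N=2$,
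\[
z_{d_j}\le K\Big(1+\frac{8TL}N\Big)+2z_{d_{j-1}},
\]
where the last term is absent for $j=1$. Thus $\sum_jz_{d_j}\le2^{J+1}K(1+8TL/N)$. By \eqref{eq:J} and $N\ge16\tau$, we get $K\le2+K/4+K/4$. So $z_t\le K\le4$, and Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:X2}
\E[X^2]\le\mu^2+3\mu\le4\mu .
\end{equation}

\emph{The background.} The mass $B_r=\gamma_r^N(x_r=\circ)$ is a martingale with mean $1-\mu$. On the constant path $\circ$, \eqref{eq:z} gives $\max_sz_s\le2+(\tau/N)\max_sz_s$. Hence $z_s\le4$ and $z_t-1\le4\tau/N$ on this path. Let $\G_r$ be the event that $1/2\le B_j\le5/4$ for all $0\le j\le r$. Lemma~\ref{lem:var} and Doob's inequality give
\begin{equation}\label{eq:good}
\Prob(\G_t^c)\le16\Var[B_t]\le64\tau/N\le\mu/64 .
\end{equation}
Note that $Z_r\ge1/2$ on $\G_r$.

\emph{The probability of reaching $*$.} Let $\nu_j$ be the sum over $d\in I_j$ of the expected number of particles that jump at time $d+1$, counted only on $\G_d$. Since resampling is unbiased,
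\[
\nu_j=\frac12\sum_{d\in I_j}\E\big[\one_{\G_d}\,\tilde\pi^N_{d|d}(\{d\})\big].
\]
For $j\ge2$, the mass $\tilde\pi^N_{d|d}(\{d\})$ is at most one, and it vanishes unless some particle has jumped to $d$. Different labels require different jumps, and the events $\G_r$ decrease. Hence $\nu_j\le\nu_{j-1}/2$, and
\begin{equation}\label{eq:halve}
\Prob(X>0,\G_t)\le\nu_J\le2^{1-J}\nu_1 .
\end{equation}

We bound $\nu_1$ in two ways. On $\G_d$ we have $\tilde\pi^N_{d|d}(\{d\})\le2\gamma_d^N(x_d=d)$, which gives $\nu_1\le\mu L$.

The second bound is the usual extinction estimate for critical branching. Fix $d\in I_1$, and let $\xi_r=\gamma_r^N(x_r=d)$. The function
\[
\Lambda(u)=-\log\frac{1+e^{-2u}}2=u-\log\cosh u
\]
is increasing and concave, with $\Lambda(0)=0$. Let $1\le r\le T$, and let $O$ be the number of particles with label $d$ after the resampling at time $r-1$. On $\G_{r-1}$ we have $2Z_{r-1}\ge1$, so for $u>0$ concavity gives
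\[
\E[e^{-2Nu\xi_r}\mid\F_{r-1},O]=e^{-O\Lambda(2Z_{r-1}u)}\ge e^{-2OZ_{r-1}\Lambda(u)}.
\]
Since $\E[OZ_{r-1}\mid\F_{r-1}]=N\xi_{r-1}$, Jensen's inequality yields
\[
\E\big[\one_{\G_r}(1-e^{-2Nu\xi_r})\big]\le\E\big[\one_{\G_{r-1}}(1-e^{-2N\Lambda(u)\xi_{r-1}})\big].
\]
We have $\Lambda\le\log2$, and $\Lambda(u)\le u-u^2/4$ on $[0,1]$. Hence $1/\Lambda(u)\ge1/u+1/4$ on $(0,1]$, and the $T$-fold iterate of $\Lambda$ is at most $4/T$. We iterate the last display and let $u\to\infty$. As $\E[\xi_0]=\mu/T$, this gives
\[
\Prob(\xi_T>0,\G_T)\le8N\mu/T^2.
\]
On $\G_d$, the label $d$ can be present at time $d$ only if $\xi_T>0$. Summing over $d\in I_1$ gives $\nu_1\le4N\mu/T$.

By \eqref{eq:halve} and the maximality of $J$ in \eqref{eq:J},
\begin{equation}\label{eq:surv}
\Prob(X>0,\G_t)\le128\Big(\frac1L+\frac{8T}N\Big)\,\mu\min\Big\{L,\frac{4N}T\Big\}\le2^{13}\mu .
\end{equation}

\emph{The error.} Let $\delta=2^{-15}$. By \eqref{eq:X2}, \eqref{eq:good} and the Cauchy--Schwarz inequality, $\E[X\one_{\G_t^c}]\le\mu/4$. By \eqref{eq:surv}, $\E[X\one_{\{X<\delta\}\cap\G_t}]\le\mu/4$. Hence $\E[X\one_{\{X\ge\delta\}\cap\G_t}]\ge\mu/2$, and a second use of \eqref{eq:X2} gives
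\[
\Prob(X\ge\delta,\G_t)\ge\mu/16 .
\]
No labels remain at time $t$, so on this event $\tilde\pi^N_{t|t}(\{*\})=X/(X+B_t)\ge\delta/2$. The true value is $\mu\le\delta/4$. The mean square error for the indicator of $*$ is thus at least $\delta^2\mu/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:drift}, it suffices to find a model with error at least $c\min\{1,(t/\log t)^an^{-k}\}$. If $L<128$, then $t$ is bounded in terms of $m$, and Lemma~\ref{lem:single} provides one. If $L\ge128$, then $T\ge ct/\log t$, so an error of $c\mu$ is enough. Lemma~\ref{lem:cascade} provides it when $N\mu\ge2^{12}\tau$. Otherwise $\mu\le C\min\{1,t/N\}\le C\min\{1,t/n\}$, and Lemma~\ref{lem:drift} provides it.
\end{proof}

\section{Conclusion and Discussion}
We have found the worst-case mean square error of the standard particle filter under a moment bound on its look-ahead weights. The result is sharp jointly in the horizon, the number of particles and the moment bound. Under second moments, the constant in the $1/N$ rate is of order $\rho\,(t/\log t)^{3/2}$. A linear number of particles suffices exactly when the order of the moments is at least $(3+\sqrt5)/2$. The same answer holds for every resampling scheme in Assumption~\ref{ass:res}, so residual or stratified resampling does not improve the worst case.

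The extremal models depend on $t$ and $N$. They show what cannot be deduced from moments alone, and a particular model may behave much better. Under the stability conditions of \cite{DG,DGJ}, for example, the error is bounded uniformly in time. Our upper bounds do not cover systematic resampling, which need not satisfy Assumption~\ref{ass:res}.

\end{document}
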